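\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\numberwithin{equation}{section}

\title{Learning and Sorting in One-Sided Search\\ over Ranked Projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with finitely many possible types meets projects at random and learns her type only while holding one. All types rank the projects alike, and all projects run the same L\'evy experiment at project-specific speeds. Suppose that there are no exogenous separations and that better projects run the experiment at least as fast. I show that the search problem splits into one stopping problem per project, each with a zero outside option. At equal speeds these are separate one-armed bandits with explicit payoffs. I then show that learning preserves whatever sorting pattern complete information produces: a likelihood ratio shift toward the more selective types makes the agent more selective. For every informative experiment, the condition on speeds is necessary for this to hold at all ranked payoffs and meeting rates. With exogenous separations, equal speeds, positive payoffs and monotone likelihood ratio signals, sorting is positive at all meeting rates if and only if payoffs are log-supermodular. In that case equal speeds cannot be relaxed to increasing speeds.
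\end{abstract}

\section{Introduction}

Theories of sorting under search frictions mostly assume that people know their own types. Often they do not. A new fund manager or a young lawyer discovers her ability through the engagements she accepts, and she carries that knowledge to every later engagement.

\citet{P} introduced this self-experimentation into random search. With two types, two project qualities and conclusive breakthroughs, he showed that each project is accepted above a reputation cutoff. He also identified what makes the problem hard. The outside option in every match depends on the agent's belief, and it is itself an average of the values of all matches. Formally, the agent faces a bandit with correlated arms that arrive at random.

The general question behind that analysis is whether the sorting predictions of search theory survive when agents must learn who they are. There is reason for doubt. Information is worthless at degenerate beliefs and can be valuable in between, so its effect on project choice need not be monotone in reputation.

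I answer the question for one-sided search over projects that all types rank alike. Types form an arbitrary finite set, and the distribution of project qualities is arbitrary. The agent observes a L\'evy signal, which may mix Brownian information with good and bad news, conclusive or not. The project she holds determines how fast this signal runs. Without exogenous separations, and for any informative signal, the answer is as follows:
\begin{quote}
\emph{Learning preserves the complete-information sorting pattern, for all ranked payoffs and all meeting rates, if and only if better projects teach at least as fast.}
\end{quote}
No complementarity in payoffs is assumed, and the signal need not be monotone in the type.

The proof removes the endogenous outside option. When better projects teach faster, an agent who quits a project will accept only better ones. Subtracting the values of those projects from the value of her current match leaves an ordinary stopping problem. Its flow payoff is the gain from the project under complete information, less a charge for learning more slowly than she could elsewhere.

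\subsection{Organization of Results}

Section~\ref{sec:model} describes the model. Section~\ref{sec:dec} establishes the decomposition under increasing speeds (Theorem~\ref{thm:dec}). At equal speeds it gives an exact index policy, and it expresses the value of search as an integral of one-armed bandit values.

Section~\ref{sec:sort} proves the sorting theorem and its converse (Theorem~\ref{thm:sort}). It then derives the consequences for log-supermodular payoffs, for two types, and for sorting on true ability.

Section~\ref{sec:sep} lets matches break up exogenously. With equal speeds, positive payoffs and monotone likelihood ratio signals, log-supermodularity is the exact condition for positive sorting at all meeting rates (Theorem~\ref{thm:sep}). An example shows that separations and unequal speeds together can overturn it. Section~\ref{sec:conc} concludes, and the appendix contains the remaining proofs.

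\subsection{Related Literature}

The closest paper is \citet{P}, from which I take the fixed-point formulation. Its single-agent model is a special case of the one below (Remark~\ref{rem:source}). With known types my model is that of \citet{McCall}. Sorting of known types in two-sided search is studied by \citet{SS} and \citet{Smith}, and log-supermodularity is the condition of the latter. \citet{BS} show that this condition can fail to deliver sorting outside the steady state. Here the market is stationary and the agent's belief changes.

Sorting with learning has been studied without frictions. \citet{AS} show that learning can defeat assortative matching. \citet{EW} obtain positive sorting in a competitive diffusion model even when low-type firms teach faster. With frictions and no market-clearing wages, I find that the ranking of speeds is decisive. In \citet{Jov} and \citet{Mos} the unknown is match-specific, so the outside option does not depend on the belief.

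The index theorem of \citet{Git} requires independent arms, whereas all arms here depend on one hidden type. The one-armed problems that I obtain are of the kind solved by \citet{BH}, \citet{KRC} and \citet{CS}. Splitting a control problem into layers of stopping problems is an idea from singular control and irreversible investment \citep{KS,BK}. Here upgrades arrive at random, irreversibility is a result, and the layers run on different clocks. The link between single crossing and likelihood ratios is due to \citet{KR} and is developed by \citet{Athey}. Section~\ref{sec:sep} also uses the monotone updating argument of \citet{Mil} and \citet{Love}.

\section{Model}\label{sec:model}

\subsection{Agent, Projects and Information}

\paragraph{Agent.} The agent is risk neutral and discounts at rate $r>0$. Her permanent type $\theta$ lies in a finite set $\Theta$ and is unknown to her. No order is imposed on $\Theta$.

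\paragraph{Projects and meetings.} Projects have observable qualities $q\in[0,1]$. While unmatched, the agent earns nothing and meets projects at Poisson rates given by a finite Borel measure $G$. Write
\[
\bar G=G([0,1]),\qquad G_q=G((q,1]),\qquad G_{q-}=G([q,1]).
\]
While holding project $q$ she meets no others and earns the expected flow $f_q(\theta)$, which may be negative. She can quit at any time. There is no recall.

\paragraph{Learning.} Holding $q$ accumulates \emph{exposure} $s$ at the \emph{speed} $\lambda_q>0$, a Borel function of $q$. Exposure is frozen while she is unmatched. She observes a signal $(Y_s)$, indexed by exposure, that is a L\'evy process under each type. Payoffs convey no further information.

Let $\PP$ be a reference law under which $Y$ is L\'evy. I assume that the law of the signal up to $s$ under type $\theta$ has a square-integrable density $\Lambda_s(\theta)$ with respect to $\PP$. This covers Brownian motion with type-dependent drift, Poisson news with type-dependent and possibly zero intensities, and independent combinations of these. All expectations are taken under $\PP$.

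I also allow a \emph{terminal event}, such as a conclusive breakthrough, that ends the decision problem. It arrives at rate $\nu(\theta)\ge0$ per unit of exposure, independently of $Y$ given $\theta$. Its expected reward is included in $f_q$. The leading case is $\nu=0$.

\paragraph{Reputation.} A reputation is a vector $\mu\in\R_+^\Theta$ with mass $|\mu|=\sum_\theta\mu(\theta)$, and the belief it represents is $\mu/|\mu|$. The unit vector $e_\theta$ represents a known type. Before the terminal event, Bayes' rule reads
\[
\mu_s=Z_s\mu,\qquad Z_s(\theta)=e^{-\nu(\theta)s}\Lambda_s(\theta).
\]
Products of vectors are coordinatewise. A vector $x\in\R^\Theta$ is identified with the linear function $x(\mu)=\sum_\theta x(\theta)\mu(\theta)$. The experiment is \emph{informative} if $\PP(Z_s(\theta)\ne Z_s(\theta'))>0$ for some $s,\theta,\theta'$.

The value to type $\theta$ of holding $q$ and never quitting is
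\[
F_q(\theta)=\frac{f_q(\theta)}{r+\lambda_q\nu(\theta)}.
\]
The first assumption below is maintained throughout. The second is invoked where needed.

\begin{assumption}[Ranked projects]\label{a:rank}
For every $\theta$, $F_q(\theta)$ is nondecreasing in $q$.
\end{assumption}

\begin{assumption}[Increasing speeds]\label{a:speed}
$\lambda_q$ is nondecreasing in $q$.
\end{assumption}

\subsection{Value Functions and Matching Sets}

Let $\HH$ be the Banach space of continuous functions on $\R_+^\Theta$ that are homogeneous of degree one, with norm $\|\psi\|=\max_{|\mu|=1}|\psi(\mu)|$. For $\rho>0$ and $c,\Omega\in\HH$, define
\[
\St_\rho(c,\Omega)(\mu)=\sup_\tau\E\Big[\int_0^\tau e^{-\rho s}c(\mu_s)\,\dd s+e^{-\rho\tau}\Omega(\mu_\tau)\Big].
\]
The supremum is over stopping times of the signal, and terms evaluated at $\tau=\infty$ are zero. The following facts are standard \citep[Chapter~3]{Shi}. Appendix~\ref{app:basic} checks their hypotheses.

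\begin{lemma}[Optimal stopping]\label{lem:stop}
The function $u=\St_\rho(c,\Omega)$ belongs to $\HH$. The process $\int_0^s e^{-\rho t}c(\mu_t)\dd t+e^{-\rho s}u(\mu_s)$ is a uniformly integrable supermartingale. The first entrance time into $\{u=\Omega\}$ attains the supremum.
\end{lemma}

Since each $\Lambda(\theta)$ is a nonnegative martingale, $\E|\mu_\tau|\le|\mu|$. Integration by parts gives, for every $x\in\R^\Theta$ and every $\tau$,
\begin{equation}\label{eq:lin}
x(\mu)=\E\Big[\int_0^\tau e^{-\rho s}\big((\rho+\nu)x\big)(\mu_s)\,\dd s+e^{-\rho\tau}x(\mu_\tau)\Big].
\end{equation}

On project $q$ the discount rate per unit of exposure is $\rho_q=r/\lambda_q$. The unmatched value $w$ and the matching values $v_q$ are defined by the Bellman system
\begin{equation}\label{eq:bell}
v_q=\St_{\rho_q}(f_q/\lambda_q,\,w),\qquad rw=\int(v_q-w)\,G(\dd q).
\end{equation}
It has a unique solution with $w\in\HH$ (Appendix~\ref{app:basic}), and $v_q\ge w\ge0$. The \emph{matching sets} are
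\[
\M_q=\{\mu:v_q(\mu)>w(\mu)\},\qquad \M(\mu)=\{q:\mu\in\M_q\}.
\]
The agent \emph{accepts} $q$ on the open set $\M_q$ and \emph{refuses} it elsewhere. She holds it until $\tau_q=\inf\{s\ge 0:\mu_s\notin\M_q\}$.

Let $o_q=v_q-F_q$ be the value of the option to quit. By \eqref{eq:lin} with $x=F_q$,
\begin{equation}\label{eq:opt}
o_q=\St_{\rho_q}(0,\,w-F_q)=\St_{\rho_q}\big(0,\,(w-F_q)^+\big)\ge0.
\end{equation}
The second equality holds because $\tau$ can be reset to $\infty$ whenever the stopping payoff is negative.

\section{Decomposition of the Optimum}\label{sec:dec}

\subsection{Nested Matching Sets}

\begin{lemma}[Monotonicity]\label{lem:nest}
Under Assumption~\ref{a:speed}, $v_q$ is nondecreasing in $q$. Hence $\M_q\subseteq\M_p$ and $\tau_q\le\tau_p$ whenever $q<p$.
\end{lemma}

\begin{proof}
Let $\Delta=F_p-F_q\ge0$, so that $(w-F_p)^+\ge(w-F_q)^+-\Delta$. By \eqref{eq:lin}, $\E[e^{-\rho_p\tau}\Delta(\mu_\tau)]\le\Delta(\mu)$. Since $\rho_p\le\rho_q$, equation \eqref{eq:opt} gives $o_p\ge o_q-\Delta$.
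\end{proof}

The value of waiting for a project strictly above $q$ is
\[
w_q=\frac1{r+G_q}\int_{(q,1]}v_p\,G(\dd p).
\]
By \eqref{eq:bell}, $(r+G_q)(w-w_q)=\int_{[0,q]}(v_p-w)\,G(\dd p)$. So whenever $v_p$ is nondecreasing in $p$,
\begin{equation}\label{eq:wq}
w_q\le w,\qquad w_q=w=v_q\ \text{ outside }\M_q,\qquad \M_q=\{v_q>w_q\}.
\end{equation}

\subsection{Virtual Payoffs and the Index Policy}

Define the \emph{static gain} from project $q$ and its \emph{virtual payoff} by
\begin{align}
D_q&=rF_q-\int_{(q,1]}(F_p-F_q)\,G(\dd p),\label{eq:D}\\
\Phi_q&=(\rho_q+\nu)D_q-\int_{(q,1]}(\rho_q-\rho_p)\,o_p\,G(\dd p).\label{eq:Phi}
\end{align}
The vector $D_q$ depends only on primitives. It weighs holding $q$ against waiting for a better project. The integral in \eqref{eq:Phi} is the charge for learning more slowly than on the better projects.

\begin{theorem}[Decomposition]\label{thm:dec}
Suppose Assumptions~\ref{a:rank} and~\ref{a:speed} hold, and let
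\[
u_q(\mu)=\sup_\tau\E\int_0^\tau e^{-\rho_qs}\,\Phi_q(\mu_s)\,\dd s .
\]
Then $\M_q=\{u_q>0\}$, and
\begin{equation}\label{eq:w}
w=\int\frac{u_q}{(r+G_q)(r+G_{q-})}\,G(\dd q).
\end{equation}
The option values satisfy a recursion that involves only better projects:
\begin{equation}\label{eq:rec}
(r+G_q)\,o_q=\St_{\rho_q}\Big(0,\ \int_{(q,1]}o_p\,G(\dd p)-D_q\Big).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:dec}, shows that $u_q=(r+G_q)v_q-\int_{(q,1]}v_p\,G(\dd p)$. A difference of stopping values is not usually the value of the differenced flows. It is here because staying too long costs less on a better project than on a worse one.

With finitely many projects, \eqref{eq:rec} is solved in one pass from the top. With equal speeds no recursion is needed, since the integral in \eqref{eq:Phi} vanishes. Then $u_q$ is the value of a one-armed bandit that pays $(\rho_q+\nu(\theta))D_q(\theta)$ per unit of exposure. The agent holds $q$ exactly while the Gittins index of this fictitious arm is positive.

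\begin{example}[Brownian learning]
Let $\Theta=\{L,H\}$, $\nu=0$ and $\lambda_q\equiv1$, and let $Y$ be Brownian with signal-to-noise ratio $\sigma>0$. Let $\gamma>1$ solve $\sigma^2\gamma(\gamma-1)=2r$. If $D_q(L)>0>D_q(H)$, the one-armed solution \citep{BH} shows that, for any $G$, project $q$ is accepted if and only if
\[
\frac{\mu(H)}{\mu(L)}<\frac{\gamma}{\gamma-1}\cdot\frac{D_q(L)}{|D_q(H)|}.
\]
Learning multiplies the cutoff odds of all such projects by the same factor.
\end{example}

\section{Sorting}\label{sec:sort}

\subsection{Complete-Information Benchmark}

At $\mu=e_\theta$, equation \eqref{eq:opt} gives $v_q=\max\{w,F_q(\theta)\}$. Thus $w(e_\theta)$ is the zero of the strictly increasing map $y\mapsto ry-\int(F_p(\theta)-y)^+G(\dd p)$. At $y=F_q(\theta)$ this map equals $D_q(\theta)$. The known types who accept $q$ are therefore
\[
A_q=\{\theta:F_q(\theta)>w(e_\theta)\}=\{\theta:D_q(\theta)>0\},
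\]
and $A_q$ grows with $q$.

\begin{definition}[Selectivity order]
Write $\theta\prec\theta'$ if $\theta\in A_q$ and $\theta'\notin A_q$ for some $q$. Write $\mu\preceq\mu'$ if
\[
\mu'(\theta')\mu(\theta)\ge\mu'(\theta)\mu(\theta')\qquad\text{whenever }\theta\prec\theta'.
\]
\end{definition}

Thus $\mu'$ is a likelihood ratio shift of $\mu$ toward the types that are more selective under complete information. No inequality is required between two types that accept the same projects.

\subsection{The Sorting Theorem}

\begin{theorem}[Sorting]\label{thm:sort}
Fix $r$, $\Theta$, the signal, $\nu$ and the speeds.
\begin{enumerate}
\item[(i)] Suppose Assumption~\ref{a:speed} holds. Then for all payoffs satisfying Assumption~\ref{a:rank}, all $G$ and all nonzero reputations,
\begin{equation}\label{eq:sort}
\mu\preceq\mu'\quad\Longrightarrow\quad\M(\mu')\subseteq\M(\mu).
\end{equation}
\item[(ii)] Suppose Assumption~\ref{a:speed} fails and the experiment is informative. Then \eqref{eq:sort} fails for some $G$ and some payoffs satisfying Assumption~\ref{a:rank}. These can be chosen so that a project refused by every known type is accepted at some reputation.
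\end{enumerate}
\end{theorem}

The static gain changes sign once along the selectivity order. The difficulty lies in the option values in \eqref{eq:Phi}, which cannot be signed type by type: a misleading signal can make one type quit a project that she ought to keep. The next lemma controls them in the aggregate.

\begin{lemma}[Option values]\label{lem:option}
Under Assumption~\ref{a:speed}, if $\mu\preceq\mu'$ and $\mu'\ge\mu$ on $A_q^c$, then $o_q(\mu')\ge o_q(\mu)$.
\end{lemma}

\begin{proof}
Call such a triple $(q,\mu,\mu')$ admissible, allowing zero vectors. Let $\varepsilon\ge0$ be the least number such that $o_q(\mu)-o_q(\mu')\le\varepsilon|\mu|$ for all admissible triples. It is finite because the $o_q$ are nonnegative and uniformly bounded in norm.

Fix an admissible triple. Let $t\in[0,1]$ be the largest ratio $\mu(\theta')/\mu'(\theta')$ over $\theta'\in A_q^c$ with $\mu(\theta')>0$, and let $t=0$ if there is no such type. Then
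\begin{equation}\label{eq:cross}
t\mu'\ge\mu\ \text{ on }A_q^c,\qquad t\mu'\le\mu\ \text{ on }A_q .
\end{equation}
For $t>0$, the second inequality follows from $\mu\preceq\mu'$ applied to the maximizing $\theta'$.

Take any $z\in\R_+^\Theta$. Since $D_q$ is positive on $A_q$ and nonpositive elsewhere, \eqref{eq:cross} gives $D_q(tz\mu')\le D_q(z\mu)$. For $p>q$ we have $A_p^c\subseteq A_q^c$, so $(p,z\mu,tz\mu')$ is admissible. Hence the stopping payoff $\Omega=\int_{(q,1]}o_p\,G(\dd p)-D_q$ in \eqref{eq:rec} satisfies
\[
\Omega(z\mu)-\Omega(tz\mu')\le G_q\,\varepsilon\,|z\mu|.
\]
Set $z=Z_\tau$, take discounted expectations, and maximize over $\tau$. As $o_q(t\mu')=t\,o_q(\mu')\le o_q(\mu')$, we obtain
\[
o_q(\mu)-o_q(\mu')\le o_q(\mu)-o_q(t\mu')\le\frac{G_q}{r+G_q}\,\varepsilon|\mu|.
\]
Therefore $\varepsilon\le\varepsilon\bar G/(r+\bar G)$, which forces $\varepsilon=0$.
\end{proof}

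\begin{proof}[Proof of Theorem~\ref{thm:sort}(i)]
First, a nonzero $\mu$ that is concentrated on $A_q$ accepts $q$. Indeed, Lemma~\ref{lem:option} with $\mu'=0$ gives $o_p(\mu_s)=0$ for all $p>q$. Taking $\tau=\infty$ then yields $u_q(\mu)\ge D_q(\mu)>0$.

Now let $\mu\preceq\mu'$ and $u_q(\mu')>0$. Then $\mu'$ puts mass on $A_q$, for otherwise $\Phi_q(Z_s\mu')\le0$ for all $s$. Let $t$ be the smallest ratio $\mu(\theta)/\mu'(\theta)$ over $\theta\in A_q$ with $\mu'(\theta)>0$. Applying $\mu\preceq\mu'$ to the minimizing type shows that \eqref{eq:cross} holds for this $t$.

If $t=0$, then $\mu$ is concentrated on $A_q$ and accepts $q$. If $t>0$, then \eqref{eq:cross}, Lemma~\ref{lem:option} and $\rho_q\ge\rho_p$ for $p>q$ give
\[
\Phi_q(tZ_s\mu')\le\Phi_q(Z_s\mu)\qquad\text{for all }s .
\]
Hence $u_q(\mu)\ge t\,u_q(\mu')>0$, and Theorem~\ref{thm:dec} shows that $\mu$ accepts $q$.
\end{proof}

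Part (ii) is proved in Appendix~\ref{app:conv}. A slightly worse but faster project is of no use to an agent who knows herself, yet an uncertain agent takes it as a test.

\subsection{Implications}

For $\Theta\subset\R$, write $\mu\le_{lr}\mu'$ if $\mu'(\theta')\mu(\theta)\ge\mu'(\theta)\mu(\theta')$ for all $\theta<\theta'$. Sorting is \emph{positive} if $\M(\mu')\subseteq\M(\mu)$ for all nonzero $\mu\le_{lr}\mu'$, and \emph{negative} if the reverse inclusion holds. Since each $\M(\mu)$ is an upper set of qualities, positive sorting means that the reservation quality rises with reputation.

\begin{corollary}[Complementarity]\label{cor:lsm}
Suppose Assumption~\ref{a:speed} holds, $\Theta\subset\R$ and $F>0$. If $F$ is log-supermodular, that is, if $F_p/F_q$ is nondecreasing in $\theta$ for all $p>q$, then sorting is positive. If $F$ is log-submodular, then sorting is negative.
\end{corollary}

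\begin{proof}
In the first case $D_q/F_q$ is nonincreasing in $\theta$. So $\theta\prec\theta'$ implies $\theta<\theta'$, and $\mu\le_{lr}\mu'$ implies $\mu\preceq\mu'$. For the second case, reverse the order on $\Theta$.
\end{proof}

\begin{corollary}[Two types]\label{cor:two}
Suppose Assumption~\ref{a:speed} holds and $|\Theta|=2$. Then every nonempty $\M_q$ is an interval of beliefs containing an endpoint of $[0,1]$, and the endpoint can be taken to be the same for all $q$.
\end{corollary}

\begin{proof}
The sets $A_q$ are nested, so the types can be labeled such that $\theta'\prec\theta$ is false. Then $\mu\preceq\mu'$ whenever $\mu'$ gives $\theta'$ the higher probability.
\end{proof}

\begin{remark}\label{rem:source}
The single-agent model of \citet{P} has $\nu(L)=0$, $\nu(H)=1$ and no other signal. Its payoffs are $f_q(L)=-c$ and $f_q(H)=\lambda_q(1+\bar w)-c$, where $c>0$ is the flow cost and $\bar w\ge0$ is the unmatched value of an agent known to be $H$. Both assumptions hold when projects are ordered by $\lambda_q$, and type $L$ refuses everything. Theorem~\ref{thm:sort} thus gives his increasing intervals for any distribution of projects. With two projects $a<b$, the equation $\Phi_a=0$ is his fixed-point equation for the cutoff $\alpha$.
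\end{remark}

When good signals indicate high types, sorting on reputation becomes sorting on ability.

\begin{corollary}[True types]\label{cor:true}
Suppose Assumption~\ref{a:speed} holds, $\nu=0$, $G\ne0$, and $f$ is positive and log-supermodular. Let $Y$ be Brownian with drift increasing in $\theta$, or Poisson with positive intensity increasing in $\theta$. Among agents with a common initial reputation, the quality of the project held at any given exposure is nondecreasing in the true type, in the sense of first-order stochastic dominance.
\end{corollary}

\begin{remark}
Suppose project owners have zero outside option, for instance because of free entry, and the agent receives a share $\beta$ of the surplus of an efficiently terminated match. Then \eqref{eq:bell} holds for the joint value of the match, with $\beta G$ in place of $G$. Because $G$ is arbitrary, Theorems~\ref{thm:dec} and~\ref{thm:sort}(i) apply in any steady state of such a market in which meeting rates do not depend on reputation.
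\end{remark}

\section{Exogenous Separations}\label{sec:sep}

Now let every match break up at a rate $\delta>0$ that is independent of type. The agent returns to search with her current reputation. She may then accept a project worse than her last one, so the recursion \eqref{eq:rec} is lost.

Take $\nu=0$ and $\lambda_q\equiv1$, and put $\bar r=r+\delta$. The first equation in \eqref{eq:bell} becomes
\begin{equation}\label{eq:bellsep}
v_q=\St_{\bar r}(f_q+\delta w,\,w).
\end{equation}
Let $\Theta\subset\R$. The signal has \emph{monotone likelihood ratios} if, for each $s$, $\Lambda_s(\theta)=\ell_s(X_s,\theta)$ for a real statistic $X_s$, where
\[
\ell_s(x',\theta')\,\ell_s(x,\theta)\ge\ell_s(x',\theta)\,\ell_s(x,\theta')\qquad\text{for }x<x',\ \theta<\theta'.
\]
The signals in Corollary~\ref{cor:true} have this property.

\begin{theorem}[Sorting with separations]\label{thm:sep}
Suppose $\nu=0$, speeds are equal, $f$ is positive and nondecreasing in $q$, and the signal has monotone likelihood ratios. Then sorting is positive for every $G$ if and only if $f$ is log-supermodular.
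\end{theorem}

The virtual payoff now contains the extra term $r\delta w$, which can work against positive sorting. The proof in Appendix~\ref{app:sep} shows that it offsets at most a fraction $\delta/\bar r$ of the rise in the opportunity cost of a project. The next example shows that equal speeds cannot be replaced by Assumption~\ref{a:speed}.

\begin{example}[Separations with increasing speeds]\label{ex:fail}
Let $r=\delta=1$. There are three types and three projects $q_1<q_2<q_3$, indexed by $1,2,3$. The payoffs, listed by increasing type, are log-supermodular:
\[
f_1=(10,10,0),\qquad f_2=(10,10,10),\qquad f_3=(10,21,21).
\]
The meeting rates are $(20,0,2)$ and the speeds are $(0,0,4)$. Reports arrive at unit rate in exposure. A report is good with probability $0$ for the lowest type and $1/2$ for the others, and is bad otherwise. This signal has monotone likelihood ratios.

Appendix~\ref{app:ex} shows that project 2 is refused at $\mu=(300,2501,0)$ and accepted at $\mu'=(300,2501,100)$, although $\mu\le_{lr}\mu'$. The same holds when the zeros among the payoffs, meeting rates and speeds are replaced by a small positive number.

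The reason is that refusing project 2 brings the agent sooner to the informative project. Bad reports may then lead her into project 1, which is ruinous only for the highest type.
\end{example}

\section{Concluding Remarks}\label{sec:conc}

When projects are ranked, run a common experiment at speeds that rise with quality, and are not subject to exogenous separations, the endogenous outside option can be eliminated. The direction of sorting can then be read from the complete-information model, whatever the prior and the signal. Increasing speeds are necessary for this conclusion to hold at all ranked payoffs and meeting rates. With separations, log-supermodular positive payoffs still yield positive sorting under equal speeds and monotone likelihood ratios.

Several neighboring environments are not covered. They include project owners with valuable outside options, meeting rates that depend on reputation, projects that run different experiments, and matches that dissolve on inconclusive news.

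\appendix
\section{Proofs}

\subsection{Lemma~\ref{lem:stop} and the Bellman System}\label{app:basic}

The process $\Lambda$ has stationary independent multiplicative increments. So $\mu_s$ is a right-continuous, quasi-left-continuous strong Markov process. Also $\E\Lambda_s(\theta)^2\le e^{ks}$ for some $k$, and H\"older's inequality gives $\E\Lambda_s(\theta)^{1+\epsilon}\le e^{\epsilon ks}$ for $\epsilon\in(0,1)$. Applying Doob's inequality on unit intervals with $\epsilon$ small yields
\[
\E\sup_s e^{-\rho s}|\mu_s|<\infty\qquad\text{for every }\rho>0 .
\]
Thus the payoff process is dominated by an integrable variable, and its stopping term tends to zero.

If $c$ and $\Omega$ are Lipschitz, so is $\St_\rho(c,\Omega)$, because $\E Z_\tau(\theta)\le1$. Lipschitz functions are dense in $\HH$, and
\[
\|\St_\rho(c,\Omega)-\St_\rho(c',\Omega')\|\le\max\{\|c-c'\|/\rho,\ \|\Omega-\Omega'\|\}
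\]
by \eqref{eq:lin} with $x\equiv1$. Hence $\St_\rho(c,\Omega)\in\HH$, and the cited theory gives the rest of Lemma~\ref{lem:stop}.

Given $w\in\HH$, define $v_q$ by the first equation in \eqref{eq:bell}, or by \eqref{eq:bellsep}. These functions are uniformly bounded in norm. Each $v_q(\mu)$ is a supremum of continuous functions of $(\rho_q,F_q)$, so it is Borel in $q$. Put $Tw=(r+\bar G)^{-1}\int v_q\,G(\dd q)$. The last display shows that $T$ is a contraction of $\HH$ with modulus at most $\bar G/(r+\bar G)$. Its fixed point is the unique solution of the Bellman system. \qed

\subsection{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

The main step is stated so that it also applies in Section~\ref{sec:sep}.

\begin{lemma}[Subtraction]\label{lem:sub}
Suppose $v_p$ is nondecreasing in $p$, and fix $q$ and $\rho>0$. For $p\ge q$, let $c_p\in\HH$ be measurable in $p$ and uniformly bounded in norm, with $c_p\ge c_q$. Suppose that, for every $\mu$ and $\tau$,
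\[
\Gamma_p(\tau):=v_p(\mu)-\E\Big[\int_0^\tau e^{-\rho s}c_p(\mu_s)\,\dd s+e^{-\rho\tau}v_p(\mu_\tau)\Big]\ge0,
\]
with equality if $\tau\le\tau_p$. Then
\[
(r+G_q)(v_q-w_q)=\St_\rho(\Phi,0),\qquad\text{where }\ \Phi=(r+G_q)c_q-\int_{(q,1]}c_p\,G(\dd p).
\]
\end{lemma}

\begin{proof}
For $p>q$,
\begin{multline*}
\Gamma_q(\tau)-\Gamma_p(\tau)\\
=\E\Big[\int_0^\tau e^{-\rho s}(c_p-c_q)(\mu_s)\,\dd s+e^{-\rho\tau}(v_p-v_q)(\mu_\tau)\Big]-(v_p-v_q)(\mu).
\end{multline*}
Both $c_p-c_q$ and $v_p-v_q$ are nonnegative, and $v_p=v_q=w$ at $\mu_{\tau_p}$. So replacing $\tau$ by $\tau\wedge\tau_p$ can only lower the variable in brackets. Consequently
\[
\Gamma_q(\tau)-\Gamma_p(\tau)\ge\Gamma_q(\tau\wedge\tau_p)-\Gamma_p(\tau\wedge\tau_p)=\Gamma_q(\tau\wedge\tau_p)\ge0 .
\]
Let $U=(r+G_q)(v_q-w_q)$. By Fubini's theorem,
\begin{multline*}
U(\mu)-\E\Big[\int_0^\tau e^{-\rho s}\Phi(\mu_s)\,\dd s+e^{-\rho\tau}U(\mu_\tau)\Big]\\
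=r\,\Gamma_q(\tau)+\int_{(q,1]}\big(\Gamma_q(\tau)-\Gamma_p(\tau)\big)\,G(\dd p)\ \ge\ 0 .
\end{multline*}
Since $U\ge0$ by \eqref{eq:wq}, this gives $U\ge\St_\rho(\Phi,0)$. At $\tau=\tau_q$ every $\Gamma_p$ with $p\ge q$ vanishes, because $\tau_q\le\tau_p$. Also $U(\mu_{\tau_q})=0$ by \eqref{eq:wq}. Hence $\tau_q$ attains the bound.
\end{proof}

Apply the lemma with $\rho=\rho_q$ and
\[
c_p=(\rho_q+\nu)F_p+(\rho_q-\rho_p)\,o_p .
\]
The two assumptions give $c_p\ge c_q$, and $\Phi=\Phi_q$. To check the condition on $\Gamma_p$, let $N_s=e^{-\rho_ps}o_p(\mu_s)$. By \eqref{eq:opt} and Lemma~\ref{lem:stop}, $N$ is a uniformly integrable supermartingale with $\E N_{\tau_p}=N_0$. Let $\xi$ be an independent exponential time with rate $\rho_q-\rho_p$, equal to $\infty$ if that rate is zero. Using \eqref{eq:lin} to cancel the terms in $F_p$,
\begin{align*}
\Gamma_p(\tau)&=o_p(\mu)-\E\Big[\int_0^\tau(\rho_q-\rho_p)e^{-\rho_qs}o_p(\mu_s)\,\dd s+e^{-\rho_q\tau}o_p(\mu_\tau)\Big]\\
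&=N_0-\E N_{\tau\wedge\xi}.
\end{align*}
By optional sampling this is nonnegative, and it is zero if $\tau\le\tau_p$. Therefore $u_q=(r+G_q)(v_q-w_q)$, and \eqref{eq:wq} gives $\M_q=\{u_q>0\}$.

For \eqref{eq:w}, fix $\mu$. The map $q\mapsto w_q(\mu)$ is right-continuous and of bounded variation, with $w_1=0$. Extending its definition to $q<0$ gives $w_{0-}=w$. The product rule, applied to $(r+G_q)w_q=\int_{(q,1]}v_p\,G(\dd p)$, yields
\[
(r+G_{q-})\,\dd w_q=-(v_q-w_q)\,G(\dd q).
\]
Dividing by $r+G_{q-}$ and integrating over $[0,1]$ proves \eqref{eq:w}.

Finally, the first supremum in \eqref{eq:opt} is attained at $\tau_q$, where $w=w_q$. Since $w_q\le w$ everywhere, $o_q=\St_{\rho_q}(0,w_q-F_q)$. The identity $(r+G_q)(w_q-F_q)=\int_{(q,1]}o_p\,G(\dd p)-D_q$ then gives \eqref{eq:rec}. \qed

\subsection{Proof of Theorem~\ref{thm:sort}(ii)}\label{app:conv}

Choose $a<b$ with $\lambda_a>\lambda_b$, so that $\rho_a<\rho_b$. Choose types $L,H$ with $\PP(Z_s(L)>Z_s(H))>0$ for some $s$, and define
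\[
J(\rho)=\sup_\tau\E\big[e^{-\rho\tau}(Z_\tau(L)-Z_\tau(H))^+\big]>0 .
\]
The supremum is attained, and the payoff vanishes on $\{\tau=0\}$. Using the stopping time that is optimal at $\rho_b$ therefore shows that $J(\rho_a)>J(\rho_b)$.

Let $G$ have mass $1$ at $a$ and mass $g$ at $b$, and put $\eta=g/(r+g)$. Take $g$ so large that $1-\eta^2<J(\rho_a)-J(\rho_b)$. Choose payoffs such that $F_q(\theta)=-1$ for $\theta\ne H$, and
\[
F_q(H)=\eta^2\ \text{ for }q<b,\qquad F_q(H)=1\ \text{ for }q\ge b .
\]
Assumption~\ref{a:rank} holds. For $q<b$ we have $D_q(H)=g(\eta-1)<0$, so $A_q=\emptyset$. For $q\ge b$ we have $A_q=\{H\}$. Thus every known type refuses $a$, and $e_H\preceq\mu$ for every $\mu$. It remains to show that some reputation accepts $a$.

Suppose none does. Then $v_a=w$, and \eqref{eq:bell} gives $w=\eta v_b$. In particular $w=0$ outside $\M_b$. Let $\mu=e_L+e_H$, so that $F_b(\mu)=0$. Evaluating \eqref{eq:opt} at $\tau_b$ gives
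\[
w(\mu)\le v_b(\mu)=\E\big[-e^{-\rho_b\tau_b}F_b(\mu_{\tau_b})\big]\le J(\rho_b).
\]
On the other hand $w-F_a\ge-F_b$, so \eqref{eq:opt} gives $v_a(\mu)\ge\eta^2-1+J(\rho_a)>J(\rho_b)$. This contradicts $v_a=w$. \qed

\subsection{Proof of Corollary~\ref{cor:true}}

The successive projects that the agent meets are independent draws from $G/\bar G$, independent of the signal. I claim that at exposure $s$ she holds the first draw $p$ with $\tau_p>s$.

It suffices to show that, when she is unmatched at exposure $t$, she accepts $p$ if and only if $\tau_p>t$. She then keeps it until $\tau_p$. At $t=0$ this holds because $\M_p$ is open and paths are right-continuous. Inductively, suppose she has just quit $q$ at $t=\tau_q$. A project $p\le q$ is refused and has $\tau_p\le t$. A project $p>q$ has $\tau_p\ge t$, with strict inequality exactly when $\mu_t\in\M_p$. This proves the claim.

The set $Q_s=\{p:\tau_p>s\}$ is an upper set. It contains every $p$ with $A_p=\Theta$, by the first step in the proof of Theorem~\ref{thm:sort}(i). Since $D_p\ge rF_0-G_pF_1$ and $G\{p:G_p<\epsilon\}>0$ for all $\epsilon>0$, we have $G(Q_s)>0$. Given the signal, the project held at $s$ thus has law $G(\cdot\mid Q_s)$.

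For $\theta<\theta'$, couple the signals so that the path under $\theta'$ lies weakly above the path under $\theta$. The posteriors are then ordered by $\le_{lr}$ at every exposure. By Corollary~\ref{cor:lsm}, $Q_s$ is weakly smaller under $\theta'$. Conditioning $G$ on a smaller upper set raises it stochastically. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Necessity.} Suppose $f_p(\theta')/f_q(\theta')<f_p(\theta)/f_q(\theta)$ for some $q<p$ and $\theta<\theta'$. Let $G$ be a mass $g$ at $p$. A known type has $rw=gf_p/(\bar r+g)$. She accepts $q$ if and only if $f_q>rw$, that is, $f_p/f_q<1+\bar r/g$. Choose $g$ so that $1+\bar r/g$ lies strictly between the two ratios. Then $e_{\theta'}$ accepts $q$ and $e_\theta$ refuses it, so sorting is not positive.

\paragraph{Sufficiency.} Fix $q$. By \eqref{eq:bellsep}, $v_p$ is nondecreasing in $p$. By Lemma~\ref{lem:stop}, the hypotheses of Lemma~\ref{lem:sub} hold with $\rho=\bar r$ and $c_p=f_p+\delta w$. Hence $\M_q=\{\St_{\bar r}(\Phi,0)>0\}$, where
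\begin{equation}\label{eq:Phisep}
\Phi=(r+G_q)f_q+r\delta(w-y)-r^2y,\qquad y:=\frac1{r\bar r}\int_{(q,1]}f_p\,G(\dd p).
\end{equation}

Let $\C$ be the set of $\psi\in\HH$ such that $\psi(\mu)/f_q(\mu)$ is nonincreasing in the order $\le_{lr}$ on nonzero reputations. It is a convex cone, closed under maxima, mixtures and pointwise limits within $\HH$. Log-supermodularity gives $f_p\in\C$ for $p\le q$ and $-f_p\in\C$ for $p\ge q$. In particular $-y\in\C$. It suffices to prove that $\St_{\bar r}(\Phi,0)\in\C$.

\emph{Step 1: if $\psi\in\C$, then $P_s\psi\in\C$, where $P_s\psi(\mu)=\E\psi(\mu_s)$.} Every ordered pair of reputations is a limit of strictly positive ordered pairs. By continuity we may therefore take $\mu\le_{lr}\mu'$ strictly positive. Let $m_\mu$ be the law of $X_s$ when $\theta$ is drawn with probability proportional to $f_q(\theta)\mu(\theta)$. Then
\[
\frac{P_s\psi(\mu)}{f_q(\mu)}=\int\frac{\psi}{f_q}\big(\ell_s(x,\cdot)\mu\big)\,m_\mu(\dd x).
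\]
The integrand is nonincreasing in $x$, and it weakly falls when $\mu$ is replaced by $\mu'$. Moreover $X_s$ is stochastically increasing in $\theta$, so $m_{\mu'}$ dominates $m_\mu$. The integral is thus weakly smaller at $\mu'$.

\emph{Step 2: if $c,\Omega\in\C$, then $\St_{\bar r}(c,\Omega)\in\C$.} Restrict $\tau$ to $\{0,h,\dots,nh\}$. The resulting value $\psi_n$ satisfies $\psi_0=\Omega$ and
\[
\psi_{n+1}=\max\Big\{\Omega,\ \int_0^h e^{-\bar rs}P_sc\,\dd s+e^{-\bar rh}P_h\psi_n\Big\},
\]
so it lies in $\C$. Let $h\to0$ and $nh\to\infty$. By right-continuity and dominated convergence, these values converge pointwise to $\St_{\bar r}(c,\Omega)$.

\emph{Step 3: $w-y\in\C$.} It is enough to show that the contraction $T$ of Appendix~\ref{app:basic} preserves the closed set $y+\C$. Take $\tilde w$ in this set, with associated matching values $\tilde v_p$. By \eqref{eq:lin},
\begin{align*}
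\tilde v_p-y&=\St_{\bar r}\big(f_p+\delta(\tilde w-y)-ry,\ \tilde w-y\big)&&\text{for }p\le q,\\
\tilde v_p-y-f_p/\bar r&=\St_{\bar r}\big(\delta(\tilde w-y)-ry,\ \tilde w-y-f_p/\bar r\big)&&\text{for }p>q.
\end{align*}
All these functions lie in $\C$ by Step 2. Their integral against $G$ equals
\[
(r+\bar G)T\tilde w-\bar Gy-ry=(r+\bar G)(T\tilde w-y),
\]
so $T\tilde w\in y+\C$.

Each of the three terms of $\Phi$ in \eqref{eq:Phisep} now lies in $\C$. Step 2 gives $\St_{\bar r}(\Phi,0)\in\C$. \qed

\subsection{Verification of Example~\ref{ex:fail}}\label{app:ex}

Let $K\psi(\mu)=\psi(z^g\mu)+\psi(z^b\mu)$, with $z^g=(0,\frac12,\frac12)$ and $z^b=(1,\frac12,\frac12)$. Beliefs are constant between reports. Writing $g_i$ for the meeting rates, the Bellman system is
\begin{equation}\label{eq:exbell}
v_i=\max\Big\{w,\ \frac{f_i+w+\lambda_iKv_i}{2+\lambda_i}\Big\},\qquad w=\frac{\sum_ig_iv_i}{1+\sum_ig_i}.
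\end{equation}
After substituting for $w$, this is a contraction on any cone of reputations that is closed under updating. Its solution is unique there and depends continuously on the parameters. At the stated parameters, project $i\in\{1,2\}$ is accepted if and only if $f_i>w$.

Consider the policy that always holds project 3, and accepts project 1 exactly when there has been a bad report and no good one. Project 2 is never met. The pairs $(w,v_3)$ that this policy gives to each type are:
\[
\begin{array}{l|ccc}
\text{reports so far}&\text{lowest type}&\text{middle type}&\text{highest type}\\\hline
\text{none}&(145/24,\ 145/16)&(10.475,\ 15.7125)&(9.975,\ 14.9625)\\
\text{bad only}&(55/6,\ 115/12)&(10.1,\ 15.65)&(2.1,\ 13.65)\\
\text{some good}&\text{impossible}&(10.5,\ 15.75)&(10.5,\ 15.75)
\end{array}
\]
Each entry satisfies $6v_3=f_3+w+4\hat v_3$, where $\hat v_3$ is the type's expected value of $v_3$ after one more report. It also satisfies $w=2(v_3-w)$, with $10(f_1-w)$ added on the right in the middle row.

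Average the entries using the current reputation, starting from $\mu$ or from $\mu'$. Then $v_3>w$ everywhere. Before any report, $w-f_1\ge0.475$. After $k\ge1$ bad reports and no good one,
\[
f_1-w\ge250-2^{-k}(250.1+210)>0 .
\]
After a good report, $w>f_1$. Hence these functions solve \eqref{eq:exbell} on all reachable reputations, and they are the optimal values. Finally,
\[
(w-f_2)(\mu)=0.475>0,\qquad (w-f_2)(\mu')=-2.025<0 .
\]
So project 2 is refused at $\mu$ and accepted at $\mu'$. At both reputations the two entries of the maximum in \eqref{eq:exbell} differ strictly, so both decisions persist under small changes of the parameters. \qed

\end{document}
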